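\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathfrak X}

\title{Bayesian distributionally robust variational inequalities with affine operators: stability exponents and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the worst-case H\"older exponents of Bayesian distributionally robust variational inequalities with a polyhedral feasible set, affine strongly monotone operators and worst-case criteria of degree at most two. Suppose there are $m$ free mixture weights and $d\ge4m$ decision variables. A perturbation of size $\Delta$ of the ambiguity set and a regularization parameter $\lambda$ give solutions within $C(\Delta^{1/a}+\lambda^{1/b})$ of the true solution set, where $C$ depends on the instance and the true ambiguity set. The best exponents valid for all instances are $a=\Theta(d/m)^{m-1}$ and $b=\Theta(d/m)^{m}$. The upper bound needs no growth or uniqueness condition, and the lower bounds already hold for robust quadratic games with a unique equilibrium. For linearly independent mixture components and $m\ge2$, we prove a corresponding local minimax lower bound for all estimators based on $N$ samples. With three components, one weight vector and affine criteria, the worst-case rate is exactly $N^{-1/(2d)}$. For fixed $m\ge2$, the tuning $\lambda\asymp N^{-1/2}$ loses a factor of order $d$ in the worst-case exponent.

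\medskip
\textbf{Keywords:} distributional robustness; quantitative stability; error bound; regularization; minimax lower bound
\end{abstract}

\section{Introduction}
Let $\mathcal X\subseteq\R^d$ be a nonempty polyhedron with normal cone $\mathcal N_{\mathcal X}$, and let $\Theta$ be the probability simplex in $\R^n$, $n\ge2$. Known distributions $Q_1,\dots,Q_n$ generate the mixtures $P_\theta=\sum_j\theta_jQ_j$. For $\theta\in\Theta$ and $r\ge0$, put $\Theta_{\theta,r}:=\{w\in\Theta\mid\|w-\theta\|_\infty\le r\}$. Building on \cite{SSC}, Ma, Chen and Chen \cite{MCC} introduced the Bayesian distributionally robust variational inequality (DRVI)
\begin{equation}\label{drvi}
0\in\sum_{j=1}^nw_jF_j(x)+\mathcal N_{\mathcal X}(x),\qquad
w\in\argmax_{w'\in\Theta_{\theta,r}}\ \sum_{j=1}^nw'_j\varphi_j(x)-\lambda\|w'\|^2 .
\end{equation}
Here the operators $F_j=\mathbb E_{Q_j}[\Phi(\cdot,\xi)]$ and the criteria $\varphi_j=\mathbb E_{Q_j}[\varphi(\cdot,\xi)]$ are given, $\|\cdot\|$ is the Euclidean norm, and $\lambda\ge0$. Write $\X^\lambda(\theta,r)$ for the set of $x$-solutions, and $\X:=\X^0$. The target is $\X(\theta^c,r^c)$, where $r^c$ is prescribed and $\theta^c$ is observed only through $N$ independent samples from $P_{\theta^c}$. One computes $\X^{\lambda_N}(\hat\theta_N,\hat r_N)$ from an estimated center and a radius calibrated by the posterior.

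Let $\mathbf d$ be the $\ell_\infty$ distance, let $\mathbb D(S,S'):=\sup_{x\in S}\mathbf d(x,S')$, and let $\Delta:=\|\theta-\theta^c\|_\infty+|r-r^c|$. Under a growth condition on the lower level, \cite[Corollary 2]{MCC} bounds $\mathbb D(\X^\lambda(\theta,r),\X(\theta^c,r^c))$ by an expression of the form $\psi^{-1}(C(\Delta+\lambda)^{1/p_0})$, where $\psi$ is a growth function of the instance. This becomes a rate only once $\psi$ is known. Since $\Delta$ and $\lambda$ enter through their sum, it also suggests the choice $\lambda_N\asymp N^{-1/2}$ \cite[Remark 6]{MCC}.

We ask how far this guarantee can be improved when the operators are affine and strongly monotone and the criteria have degree at most two. Specifically, we look for the smallest $a$ and $b$ such that every instance satisfies
\begin{equation}\label{holder}
\mathbb D\bigl(\X^\lambda(\theta,r),\X(\theta^c,r^c)\bigr)\le C\bigl(\Delta^{1/a}+\lambda^{1/b}\bigr).
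\end{equation}
To include the robust Nash equilibria that motivate \cite{MCC}, we allow $I\ge1$ weight vectors. The number of free weights is then $m:=I(n-1)$.

Existing results give dimension-free exponents in special cases. If the $F_j$ share their linear part, the criteria are affine and $\lambda=0$, Robinson's theorem on polyhedral multifunctions \cite{Rob} gives exponent one. For Wasserstein games, a square-root bound holds when the robust pseudogradient itself is strongly monotone \cite{PFG}, a property that the components do not guarantee. Minimax lower bounds for divergence-based robust optimization appear in \cite{DN}; the exponents there are set by the divergence.

For general polynomial systems, Koll\'ar \cite{Kol} bounded the \L ojasiewicz exponent at an isolated solution, and \cite{BM,LMP} treat nonisolated solutions. These exponents are exponential in the number of variables, which for \eqref{drvi} exceeds $d$. One can do better by eliminating $x$ with Cramer's rule and applying the gradient inequality of \cite{DK} to the sum of squared violations. This leads to a single exponent $O(d)^m$, common to $\Delta$ and $\lambda$. It does not exploit the fact that $\Delta$ perturbs only affine constraints. Over the reals that fact is not easy to use, since the product of the degrees is not a valid exponent \cite[Remark 5]{Kol}. Our contributions, for the class just described, are the following.

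\begin{itemize}
\item \textbf{Stability}. Put
\begin{equation}\label{kappa}
\kappa_0:=1,\qquad \kappa_k:=\bigl(27\lceil d/k\rceil\bigr)^k\quad(k\ge1).
\end{equation}
We prove \eqref{holder} with $a=\kappa_{m-1}$ and $b=\kappa_m$, for arbitrary solution sets and any number of facets of $\mathcal X$. The constant $C$ depends on the instance and on $(\theta^c,r^c)$. The main tool is an error bound that gives affine constraints their own, better exponent.

\item \textbf{Lower bounds}. For $d\ge4m$ we construct uniquely solvable instances that force $a\ge(d/3m)^{m-1}$ and $b\ge(d/3m)^m$. Both exponents are therefore determined up to the constant in the base. For $I\ge2$ the instances are quadratic games. For $I=1$, affine criteria and $d\ge2$, the best $b$ is exactly $d$ when $n=2$, and the best $a$ is exactly $d$ when $n=3$.

\item \textbf{Estimation}. For linearly independent components and $m\ge2$, the lower bound on $a$ limits every estimator and every posterior guarantee. For example, there is a two-component game with $I$ players, each with at most four variables, in which constant accuracy requires $2^{2^I}$ samples. For fixed $m$, the choice $\lambda_N=N^{-\varsigma}$ attains the optimal order of the worst-case exponent if and only if $\varsigma$ is at least of order $d$.
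\end{itemize}

Section 2 fixes the model. Section 3 proves the error bound and the stability theorem. Section 4 constructs the matching instances, and Section 5 derives the statistical consequences.

\section{Model setup and background}
We study the following form of \eqref{drvi} with weights $w=(w^1,\dots,w^I)\in\Theta^I$:
\begin{equation}\label{B}\tag{$\mathrm B^\lambda$}
\begin{aligned}
0&\in F(x,w)+\mathcal N_{\mathcal X}(x),\qquad F(x,w):=\sum_{i=1}^I\sum_{j=1}^nw^i_jF^i_j(x),\\
w^i&\in\argmax_{w'\in\Theta_{\theta,r}}\ \sum_{j=1}^nw'_j\varphi^i_j(x)-\lambda\|w'\|^2,\qquad i=1,\dots,I.
\end{aligned}
\end{equation}
Its $x$-solution set is again denoted by $\X^\lambda(\theta,r)$.

\begin{assumption}\label{A1}
The set $\mathcal X$ is a nonempty polyhedron, each $F^i_j$ is affine, each $\varphi^i_j$ is a polynomial of degree at most two, and $F(\cdot,w)$ is strongly monotone on $\R^d$ for every $w\in\Theta^I$.
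\end{assumption}

\begin{example}
Two subclasses of the instances satisfying Assumption \ref{A1} will be used. In an \emph{affine model}, $I=1$ and the criteria are affine. In a \emph{quadratic game}, $I\ge2$, the set $\mathcal X$ is a product of the players' strategy sets, and $F^i_j$ is the gradient of $\varphi^i_j$ in the variables of player $i$, padded with zeros. For $\lambda=0$, player $i$ then minimizes $\max_{w'\in\Theta_{\theta,r}}\sum_jw'_j\varphi^i_j$, as in \cite[Example 1]{MCC}.
\end{example}

\begin{definition}
A pair $a,b\ge1$ is \emph{admissible} for a class of instances if, for every instance in the class and every $(\theta^c,r^c)$, there is $C<\infty$ such that \eqref{holder} holds for all $\theta\in\Theta$, $r\ge0$ and $\lambda\ge0$.
\end{definition}

List the free weights $w^i_j$, $j<n$, as $z=(z_1,\dots,z_m)$, with $z_1=w^1_1$. We identify $w$ with $z$, and $\Theta^I$ with a polytope $K\subseteq\R^m$.

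\begin{lemma}\label{basic}
Under Assumption \ref{A1}, the first line of \eqref{B} has a unique solution $x(z)$ for each $z\in K$, the map $x(\cdot)$ is Lipschitz, and every set $\X^\lambda(\theta,r)$ is nonempty.
\end{lemma}
\textit{Proof}.
By compactness the operators $F(\cdot,z)$ have a common modulus $\mu>0$. Hence $x(z)$ exists and is unique \cite[Theorem 2.3.3]{FP}. Adding the variational inequalities at $z$ and $z'$ gives
$\mu\|x(z)-x(z')\|\le\|F(x(z'),z)-F(x(z'),z')\|$.
This shows first that $x(\cdot)$ is bounded and then that it is Lipschitz. Substituting $x(z)$ into the second line of \eqref{B} and applying Kakutani's theorem gives a solution.
\hfill$\blacksquare$

\begin{remark}
The large exponents found below do not occur in robust optimization. If $I=1$ and $F_j=\nabla\varphi_j$, every $x$-solution minimizes the optimal value of the lower level. On $x(K)$ this function is within $O(\Delta+\lambda)$ of its unperturbed version \cite[Lemmas 4 and 6]{MCC}, which is strongly convex. So $(2,2)$ is admissible for this subclass in every dimension.
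\end{remark}

\section{Stability of solution sets}
The map $x(\cdot)$ is obtained piecewise by solving linear systems whose data are affine in $z$. We first prove an error bound for such systems and then apply it to \eqref{B}.

\subsection{An error bound with two exponents}
Let $M(z)\in\R^{d\times d}$ and $h(z)\in\R^d$ be affine in $z\in\R^m$, with $M$ invertible on the polytope $K$. Define
\[
\Omega:=\{z\in\C^m\mid\det M(z)\ne0\},\qquad v(z):=M(z)^{-1}h(z).
\]
A function of the \emph{first kind} is a real affine function of $z$. A function of the \emph{second kind} has the form $q(v(z))$, where $q$ is a real polynomial of degree at most two. Let $f=(f_1,\dots,f_R)$ consist of functions of these kinds, and set
\[
k_i:=\kappa_{m-1}\ \text{ if $f_i$ is of the first kind},\qquad k_i:=\kappa_m\ \text{ otherwise}.
\]
If all the polynomials $q$ are affine and $d\ge2$, the results of this subsection also hold with $\kappa_1$ replaced by $d$, and we verify this along the way.

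``Generic'' means outside a proper algebraic subset. We use standard facts on semialgebraic sets \cite{BCR}. We also use that the critical values of a regular map from $\Omega$ to $\C^J$ form a constructible set of dimension less than $J$. The first two lemmas adapt Koll\'ar's device of counting critical points of a generic linear form \cite{Kol}.

\begin{lemma}\label{count}
Let $\phi:\Omega\to\C^J$ consist of functions of the two kinds, of which $m-k$ are of the first kind. For almost every real linear form $\ell$, a generic $u\in\C^J$ is a regular value of $\phi$, and $\ell$ has at most $\beta_k$ critical points on $\phi^{-1}(u)$. Here $\beta_k=0$ for $k<0$, $\beta_0=1$, and
\[
\beta_k=\min_{L\in\{1,2,\dots\}}\exp\Bigl(\frac{3d}{2L}\Bigr)(6L)^k\qquad(k\ge1).
\]
If all the polynomials $q$ are affine, one may take $\beta_1=d$.
\end{lemma}
\textit{Proof}.
The map $(z,\nu)\mapsto(\phi(z),\sum_j\nu_j\nabla\phi_j(z))$ has source and target of the same dimension $m+J$, so its generic fiber is finite. Thus, for almost every real $\ell$, a generic $u$ is a regular value and $\ell$ has finitely many critical points on $\phi^{-1}(u)$. Fix such $\ell$ and $u$, and assume that the fiber is nonempty.

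By regularity, the equations of the first kind define an affine subspace of dimension $k\ge0$, and there are $J'\le k$ remaining equations $q_j(v(z))=u_j$. The case $k=0$ is clear. Otherwise, take affine coordinates $\zeta\in\C^k$ on the subspace, and write $M=M_0+\sum_l\zeta_lM_l$ and $h=h_0+\sum_l\zeta_lh_l$. Since $\partial v/\partial\zeta_l=M^{-1}(h_l-M_lv)$, the critical points correspond bijectively to the solutions $(\zeta,v,\nu,y)$ with $\det M\ne0$ of the square system
\[
Mv=h,\qquad q_j(v)=u_j,\qquad M^\top y=\sum_{j=1}^{J'}\nu_j\nabla q_j(v),\qquad y^\top(h_l-M_lv)=\frac{\partial\ell}{\partial\zeta_l},
\]
where $j\le J'$ and $l\le k$. These solutions are finite in number, hence isolated.

Give the coordinates of $\zeta,v,\nu,y$ the weights $1,L,L,2L$, respectively. The four groups of equations have weighted degrees at most $L+1$, $2L$, $2L+1$ and $3L$. Translate the unknowns so that none of the solutions under consideration has a zero coordinate. Then replace each unknown by a new unknown raised to its weight. Each solution lifts to $L^{d+J'}(2L)^d$ isolated solutions, so B\'ezout's inequality bounds the number of critical points by
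\[
\frac{(L+1)^d(2L)^{J'}(2L+1)^d(3L)^k}{L^{d+J'}(2L)^d}\le\exp\Bigl(\frac{3d}{2L}\Bigr)(6L)^k .
\]

Finally, let $k=1$ and let the $q_j$ be affine. If $J'=0$, then $\ell$ is an affine function on a line with finitely many critical points, so it has none. If $J'=1$, the fiber is finite, and by Cramer's rule it lies in the zero set of a nonzero polynomial of degree at most $d$.
\hfill$\blacksquare$

\medskip
Choose real linear forms $\ell=(\ell_0,\dots,\ell_m)$ such that $\{z\mid\ell(z)\le\mathbf 1\}$ is a bounded simplex, where $\mathbf 1$ is the all-ones vector. This is an open condition. By Fubini's theorem we may also require that each $\ell_j$ satisfy Lemma \ref{count} for every subtuple $\phi$ of $(f,\ell)$ that omits $\ell_j$. Given $z_0\in K$, take $\delta>0$ so small that $\{z\in\R^m\mid\ell(z)\le\ell(z_0)+\delta\mathbf 1\}\subseteq\Omega$. Define
\[
\begin{aligned}
W&:=\{(t,s)\in\R^R\times\R^{m+1}\mid s<\ell(z_0)+\delta\mathbf 1\},\\
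\mathcal G&:=\{(t,s)\in W\mid \ell(z)\le s\text{ and }f(z)\le t\text{ for some }z\in\R^m\}.
\end{aligned}
\]
By compactness, $\mathcal G$ is closed in $W$.

\begin{lemma}\label{boundary}
There is a finite set $\mathcal P$ of nonzero complex polynomials in $(t,s)$ such that (i) every boundary point of $\mathcal G$ in $W$ is a zero of some $P\in\mathcal P$, and (ii) if $P\in\mathcal P$ depends on $t_i$, then its total degree in $s$ is at most $k_i$.
\end{lemma}
\textit{Proof}.
For each nonempty subtuple $T$ of $(f,\ell)$, let $V_T\subseteq\C^{|T|}$ be the Zariski closure of its set of critical values on $\Omega$. Let $\mathcal P$ consist of one irreducible equation for each component of codimension one of each $V_T$, regarded as a polynomial in the corresponding coordinates of $(t,s)$.

(i) Let $u=(t,s)$ be a boundary point, and let $z$ be feasible for it. If the gradients of the active constraints were linearly independent, a small move would make all constraints strict, and $u$ would be interior. So the boundary lies in the union of the cylinders over the $V_T$. Let $E$ be the real part of the union of their components of codimension at least two. Suppose that no $P\in\mathcal P$ vanishes at $u$. Then, for a small ball $B$ around $u$, the set $B\setminus E$ misses the boundary of $\mathcal G$. This set is connected and dense in $B$. However, $B$ contains a nonempty open subset of $\mathcal G$, namely its points $u'>u$, and a nonempty open subset of $W\setminus\mathcal G$. This is a contradiction.

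(ii) Let $P$ come from $T$ and depend on $t_i$, so that $T$ contains $f_i$. We may assume that $T$ contains $J+1\ge1$ of the linear forms. Let $\ell_j$ be one of them, and let $\phi$ be the rest of $T$. The points of $\{P=0\}$ that are not critical values of $T$ lie in a set of dimension at most $|T|-2$. Hence, for a generic value $u$ of the coordinates other than $s_j$, the polynomial $P(u,\cdot)$ has $\deg_{s_j}P$ distinct roots, each of which gives a critical value of $T$. Since $u$ is a regular value of $\phi$, each root is the value of $\ell_j$ at a critical point on $\phi^{-1}(u)$.

Put $k=m-1$ if $f_i$ is of the first kind, and $k=m$ otherwise. The tuple $\phi$ has at least $m-k+J$ functions of the first kind. Summing the bound of Lemma \ref{count} over the forms in $T$ gives
\[
\deg_sP\le(J+1)\max_{k'\le k-J}\beta_{k'} .
\]
For $k=0$ this is at most $1$. For $k\ge1$, take $L=\lceil d/k\rceil$. Since $J+1\le(6L)^J$ and $6\exp(3/2)<27$, the bound is at most $(27L)^k=\kappa_k$. For $k=1$ and affine $q$, it is at most $\max\{d,2\}$.
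\hfill$\blacksquare$

\medskip
To turn these degree bounds into an error bound, we enclose a bad arc in a moving simplex whose data are polynomials of low degree. We then compare orders of monomials, as in the Newton polygon method.

\begin{theorem}[Error bound with two exponents]\label{EB}
If $Z:=\{z\in K\mid f(z)\le0\}$ is nonempty, there is $C<\infty$ such that
\[
\mathbf d(z,Z)\le C\max_{i}\,[f_i(z)]_+^{1/k_i}\qquad\text{for all }z\in K .
\]
\end{theorem}
\textit{Proof}.
Add the inequalities defining $K$ to $f$. This changes neither side of the claim. Suppose that the claim fails.

\smallskip\noindent\emph{(i) A moving simplex.}
The semialgebraic set
\[
\{(z,\epsilon)\in K\times(0,1)\mid\max_i[f_i(z)]_+^{1/k_i}<\epsilon\,\mathbf d(z,Z)\}
\]
has a point $(z_0,0)$ in its closure, and necessarily $z_0\in Z$. The curve selection lemma \cite[Proposition 8.1.13]{BCR} gives an analytic semialgebraic arc $(z(\tau),\epsilon(\tau))$ that starts at $(z_0,0)$ and lies in this set for small $\tau>0$. After replacing $\tau$ by a power of $\tau$, we have $\mathbf d(z(\tau),Z)=(\rho+o(1))\tau^\omega$ with $\rho>0$ and an integer $\omega\ge1$. As $\epsilon(\tau)=O(\tau)$,
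\begin{equation}\label{small}
[f_i(z(\tau))]_+=O\bigl(\tau^{(\omega+1)k_i}\bigr),\qquad i=1,\dots,R.
\end{equation}
Let $\bar z(\tau)$ be the Taylor polynomial of $z(\tau)$ of degree $\omega$. Take a positive vector $\eta\in\R^{m+1}$ so small that $\ell(z)\le\eta$ implies $\|z\|_\infty\le\rho/2$, and put
\[
s(\tau):=\ell(\bar z(\tau))+\tau^\omega\eta,\qquad S_\tau:=\{z\mid\ell(z)\le s(\tau)\}.
\]
Since $z(\tau)-\bar z(\tau)=O(\tau^{\omega+1})$, for small $\tau$ the simplex $S_\tau$ contains $z(\tau)$ and misses $Z$. Moreover, $(t,s(\tau))\in W$ for all $t$.

For $P\in\mathcal P$ let $\tilde P(\tau,t):=P(t,s(\tau))$. We choose $\eta$ generically, so that each $\tilde P(1,\cdot)$, and hence each $\tilde P$, is nonzero. By Lemma \ref{boundary}(ii),
\begin{equation}\label{deg}
\deg_\tau\tilde P\le\omega k_i\quad\text{whenever $\tilde P$ depends on }t_i .
\end{equation}

\smallskip\noindent\emph{(ii) Feasible orders of violation.}
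For $\alpha\in\R^R$ write $\tau^\alpha=(\tau^{\alpha_1},\dots,\tau^{\alpha_R})$. Define
\[
\Gamma:=\{\alpha\mid(\tau^\alpha,s(\tau))\in\mathcal G\text{ for all small }\tau>0\},\qquad
\mathcal R:=\{\alpha\mid\alpha_i>\omega k_i\text{ for all }i\}.
\]
The set $\Gamma$ is closed under decreasing any coordinate. By \eqref{small}, it contains the open box $\prod_i(\omega k_i,(\omega+1)k_i)\subseteq\mathcal R$. On the other hand, $\min_{z\in S_\tau}\max_if_i(z)$ is a positive semialgebraic function of $\tau$, so it exceeds a fixed power of $\tau$ near $0$. Thus $\Gamma$ contains no $\alpha$ whose coordinates are all sufficiently large.

\smallskip\noindent\emph{(iii) Walls and cells.}
Any two monomials $\tau^et^g$ and $\tau^{e'}t^{g'}$ of the same $\tilde P$, with multi-indices $g\ne g'$, define a \emph{wall}
\[
\{\alpha\mid\langle g-g',\alpha\rangle=e'-e\}.
\]
The finitely many walls cut $\mathcal R$ into open convex cells. Along a closed segment in one cell, each $\tilde P(\tau,\tau^\alpha)$ has a single monomial of lowest order, with a uniform gap to the others. So for small $\tau$, none of these polynomials vanishes on the segment. By Lemma \ref{boundary}(i), the path $\alpha\mapsto(\tau^\alpha,s(\tau))$ then avoids the boundary of $\mathcal G$. Each cell is therefore contained in $\Gamma$ or disjoint from it.

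If a wall meets $\mathcal R$, then $g-g'$ has entries of both signs. Otherwise we could assume that $g\ge g'$ and $g_i>g'_i$ for some $i$, and \eqref{deg} would give $\langle g-g',\alpha\rangle>\omega k_i\ge|e'-e|$ on $\mathcal R$. Such a wall can be crossed in either direction by decreasing a suitable coordinate. Hence, if one of two cells with a common facet lies in $\Gamma$, so does the other. Since $\mathcal R$ is convex, any two cells are joined by a chain of such neighbors. By (ii), some cell lies in $\Gamma$ and some cell does not, which is a contradiction.
\hfill$\blacksquare$

\subsection{Quantitative stability}
In \eqref{B}, the ambiguity set perturbs only constraints of the first kind, and the regularization only those of the second kind. This gives the following result.

\begin{theorem}[Stability without growth conditions]\label{upper}
The pair $(\kappa_{m-1},\kappa_m)$ is admissible for the instances satisfying Assumption \ref{A1}. For affine models with $d\ge2$, the number $\kappa_1$ may be replaced by $d$.
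\end{theorem}
\textit{Proof}.
Write $\mathcal X=\{x\mid Gx\le g\}$, and let $(x,z)$ solve \eqref{B}. By Carath\'eodory's theorem, there are a set $B$ of linearly independent rows of $G$ and a multiplier $\mu\ge0$ such that
\[
G_Bx=g_B,\qquad F(x,z)+G_B^\top\mu=0 .
\]
Parametrize the first equation by $x=x_B+Ey$, where the columns of $E$ form a basis of $\ker G_B$. The second equation becomes $M(z)v=h(z)$ for $v=(y,\mu)\in\R^d$. Here $M(z)=[A(z)E,\ G_B^\top]$, and $A(z)$ is the linear part of $F(\cdot,z)$. The matrix $M(z)$ is invertible on $K$: if $M(z)v=0$, then $(Ey)^\top A(z)Ey=0$, so $y=0$ and then $\mu=0$.

The feasible directions of $\Theta_{\theta,r}$ at $w^i$ are generated by the vectors $e_j-e_l$ with $w^i_j<\theta_j+r$ and $w^i_l>[\theta_l-r]_+$. A feasible $w^i$ is therefore optimal if and only if, for all these pairs,
\begin{equation}\label{exchange}
\varphi^i_j(x)-\varphi^i_l(x)\le2\lambda(w^i_j-w^i_l).
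\end{equation}
Let $U_i$ and $L_i$ be the sets of indices at which $w^i$ attains these upper and lower bounds. Associate with the pattern $(B,(U_i,L_i)_i)$ the following system in $z\in K$, where $x$ and $\mu$ are read off from $v(z)$:
\begin{itemize}
\item[(a)] $[\theta^c_j-r^c]_+\le w^i_j\le\theta^c_j+r^c$, with equality on the left for $j\in L_i$ and on the right for $j\in U_i$;
\item[(b)] $Gx\le g$, $\ \mu\ge0$, and $\varphi^i_j(x)\le\varphi^i_l(x)$ for $j\notin U_i$ and $l\notin L_i$.
\end{itemize}
By \eqref{exchange} with $\lambda=0$, every solution $z'$ of this system has $x(z')\in\X(\theta^c,r^c)$. The constraints (a) are of the first kind, and the given $z$ violates them by at most $\Delta$. The constraints (b) are of the second kind, and $z$ violates them by at most $2\lambda$.

If the system is feasible, Theorem \ref{EB} and Lemma \ref{basic} give the required bound on $\mathbf d(x,\X(\theta^c,r^c))$. If it is infeasible, compactness of $K$ bounds $\Delta+\lambda$ away from zero, and the bound follows because $x(K)$ is bounded. There are finitely many patterns, so one constant serves for all. For affine models, the constraints (b) are affine in $v$.
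\hfill$\blacksquare$

\section{Lower bounds on the exponents}
We now make the worst-case weights extract iterated roots. Chains of powers are the classical source of large \L ojasiewicz exponents \cite[Example 1]{Kol}, and related arithmetic circuits underlie the extreme sensitivity of mixed equilibria in finite games \cite{EY}. Here the chain has to be realized with strongly monotone operators, and it has to keep a unique solution on the whole ambiguity set.

For $z_k=w^i_j$, define the \emph{gain}
\[
\pi_k(z):=\varphi^i_j(x(z))-\varphi^i_n(x(z)).
\]
Let $\theta^\circ_j:=1/(8(n-1))$ for $j<n$, and $\theta^\circ_n:=7/8$. Fix integers $p_k\ge2$ and put $\varepsilon:=\frac13(16n)^{-\max_kp_k}$. We use two systems of gains, type A (for $m\ge2$) to test the ambiguity set and type R to test the regularization:
\[
\begin{array}{llll}
\text{A:}&\pi_1=1,&\pi_2=\varepsilon\bigl(z_1-\theta^\circ_1-\tfrac14\bigr)-z_2^{p_2},&\pi_k=\varepsilon z_{k-1}-z_k^{p_k}\ \ (k\ge3),\\[3pt]
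\text{R:}&\pi_1=-z_1^{p_1},&&\pi_k=\varepsilon z_{k-1}-z_k^{p_k}\ \ (k\ge2).
\end{array}
\]
Every index $k$, except $k=1$ in type A, is called a \emph{link}. For a link we write $\pi_k=\sigma_k-z_k^{p_k}$, where $\sigma_k$ is zero or an affine function of $z_{k-1}$, and $|\sigma_k|\le\varepsilon$ on $K$. Let $D$ be the sum of the $p_k$ over the links.

\begin{lemma}\label{realize}
Both types are realized by affine models for every $d\ge D$. For every $I\ge2$ they are realized by quadratic games, provided $d\ge2D+2$ for type A and $d\ge2D$ for type R. In all cases $\mathcal X=[-1,1]^d$, the linear part of $F(\cdot,z)$ is within $1/4$ of the identity in operator norm, and one coordinate of $x(z)$ equals $z_m/4$ or $z_m/16$.
\end{lemma}
\textit{Proof}.
Let $\gamma=1/4$, and let $S$ be the shift $(u_1,\dots,u_p)\mapsto(0,u_1,\dots,u_{p-1})$. Surplus coordinates are given the identity operator and play no role.

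\smallskip\noindent\emph{(i) Affine models.}
For each link take a block $x_k\in\R^{p_k}$, and let the corresponding block of $F(x,z)$ be
\[
x_k-\gamma z_k(Sx_k+e_1)+\gamma^{p_k}\sigma_ke_{p_k}.
\]
This is affine in $z$, so $F$ is the mixture of its values at the vertices of $\Theta$. Its zero lies in $\mathcal X$ and is given by $x_{k,l}=(\gamma z_k)^l$ for $l<p_k$ and $x_{k,p_k}=-\gamma^{p_k}(\sigma_k-z_k^{p_k})$. Take $\varphi_k=-\gamma^{-p_k}x_{k,p_k}$ for the links, $\varphi_n=0$, and $\varphi_1=1$ in type A.

\smallskip\noindent\emph{(ii) Games.}
For each $z_k=w^i_j$, player $i$ controls a block $x_k$, and player $i+1$ (modulo $I$) controls a block $y_k$. Both blocks have length $p_k$ if $k$ is a link, and length one otherwise. Set
\[
\begin{aligned}
\varphi^i_n&=\frac12\sum_{k:\ i\text{ controls }x_k}\|x_k\|^2+\frac12\sum_{k:\ i\text{ controls }y_k}\|y_k-\gamma x_k\|^2,\\
\varphi^i_j&=\varphi^i_n-\langle\gamma x_k-y_k,\ Sy_k+\gamma e_1\rangle+H_k\qquad\text{for }z_k=w^i_j,
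\end{aligned}
\]
where $H_k$ is an affine function of variables that player $i$ does not control. Whatever $H_k$ is, the blocks of $F$ are
\[
x_k-\gamma z_k(Sy_k+\gamma e_1)\qquad\text{and}\qquad y_k-\gamma x_k .
\]
They vanish at $x_{k,l}=(\gamma^2z_k)^l$ and $y_k=\gamma x_k$. There the inner product is zero, so $\pi_k=H_k$. For a link, $z_k^{p_k}$ is a fixed multiple of $y_{k,p_k}$. Also, $z_{k-1}$ is a fixed multiple of each of $x_{k-1,1}$ and $y_{k-1,1}$, and player $i$ controls at most one of these two. Hence $H_k$ can be chosen to give the required gain.

The remaining assertions can be read off from the formulas.
\hfill$\blacksquare$

\medskip
We solve these instances on the following relatively open neighborhood of $(\theta^\circ,1/4)$:
\[
\mathcal U:=\Bigl\{(\theta,r)\in\Theta\times\bigl(\tfrac15,\tfrac12\bigr)\ \Big|\ \theta_n>\tfrac45,\ \ \theta_j>\tfrac1{16n}\text{ for }j<n\Bigr\}.
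\]

\begin{lemma}\label{solve}
There is $c_0>0$ such that the following statements hold for all $(\theta,r)\in\mathcal U$.
\begin{itemize}
\item[(i)] In type A with $\lambda=0$, the solution of \eqref{B} is unique, and
\[
z_m=c_0\bigl[\theta_1+r-\theta_1^\circ-\tfrac14\bigr]_+^{1/(p_2\cdots p_m)} .
\]
\item[(ii)] In type R with $\lambda=0$, the solution is unique and has $z=0$. For $0<\lambda\le\varepsilon$, every solution has $z_m\ge c_0\lambda^{1/(p_1\cdots p_m)}$.
\end{itemize}
If all the $p_k$ are equal, then $c_0\ge\frac13(16n)^{-2}$.
\end{lemma}
\textit{Proof}.
On $\mathcal U$ we have $\theta_j<r$ for $j<n$, and $\theta_n-r>0$, $\theta_n+r>1$. The ambiguity set is therefore described by
\begin{equation}\label{box}
0\le w_j\le\theta_j+r\quad(j<n),\qquad\sum_{j<n}w_j\le\sum_{j<n}\theta_j+r .
\end{equation}
Consider a solution with $0\le\lambda\le\varepsilon$, and a link $z_k=w^i_j$. The derivative of the lower-level objective in the direction $e_j-e_n$ is $\pi_k+2\lambda(w^i_n-z_k)$. If $z_k>0$, then $z_k$ can be decreased, so this derivative is nonnegative and $z_k^{p_k}\le3\varepsilon$. Thus every link satisfies $z_k\le1/(16n)<\theta_j$.

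The only possible non-link is $z_1$, and $z_1\le\theta_1+r$. So the last inequality in \eqref{box} is strict for every weight vector that contains a link. Each link can therefore be increased, and
\begin{equation}\label{comp}
z_k^{p_k}\ge\sigma_k+2\lambda(w^i_n-z_k),\qquad\text{with equality if }z_k>0 .
\end{equation}
For $\lambda=0$ this says $z_k^{p_k}=[\sigma_k]_+$.

In type A with $\lambda=0$, if $z_1<\theta_1+r$, then $z_1$ can be increased, which contradicts $\pi_1=1$. Hence $z_1=\theta_1+r$, and the links are determined one after another. Together with the existence in Lemma \ref{basic}, this proves (i) with
\[
c_0=\varepsilon^{1/p_m+1/(p_mp_{m-1})+\dots+1/(p_m\cdots p_2)},
\]
where the exponent is zero if $m=1$.

In type R, $\lambda=0$ gives $z=0$. For $\lambda>0$ we have $w^i_n>4/5$ and $z_k<1/5$. Thus \eqref{comp} gives $z_1^{p_1}\ge\lambda$ and $z_k^{p_k}\ge\varepsilon z_{k-1}$ for $k\ge2$, which proves (ii). If all $p_k=p$, then $c_0\ge\varepsilon^{1/(p-1)}\ge\frac13(16n)^{-2}$.
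\hfill$\blacksquare$

\begin{theorem}[Order of the best exponents]\label{sharp}
Fix $d$, $n$ and $I$. Consider the class of affine models if $I=1$, and the class of quadratic games if $I\ge2$.
\begin{itemize}
\item[(i)] Let $d\ge4m$. Every admissible pair satisfies
\[
a\ge\Bigl(\frac d{3m}\Bigr)^{m-1},\qquad b\ge\Bigl(\frac d{3m}\Bigr)^{m},
\]
and some admissible pair satisfies $a\le(61d/m)^{m-1}$ and $b\le(61d/m)^m$.
\item[(ii)] Let $I=1$ and $d\ge2$. The least $b$ in an admissible pair is $d$ when $n=2$, and the least $a$ is $d$ when $n=3$.
\end{itemize}
\end{theorem}
\textit{Proof}.
For (i), take all $p_k$ equal to $p:=\lfloor d/(2m)\rfloor$. Then $p\ge2$ and $p\ge d/(3m)$, and Lemma \ref{realize} applies. Let $(\theta^c,r^c)=(\theta^\circ,1/4)$. By Lemma \ref{solve}, type A with $r=1/4+\Delta$ and $\lambda=0$ forces $a\ge p^{m-1}$; for $m=1$ this bound holds by definition. Type R with $\Delta=0$ forces $b\ge p^m$. The upper bounds follow from Theorem \ref{upper}, because $\lceil d/k\rceil\le2d/m+1\le9d/(4m)$ for positive $k\in\{m-1,m\}$.

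For (ii), use a single link with $p_k=d$, of type R for $n=2$ and of type A for $n=3$. The last sentence of Theorem \ref{upper} gives the matching upper bounds.
\hfill$\blacksquare$

\begin{example}
The experiment in \cite[Section 5]{MCC} has two players, ten variables per player and three components. Among quadratic games of this size, type A with $(p_2,p_3,p_4)=(3,3,3)$ has an equilibrium that moves like $\Delta^{1/27}$. Type R with $(p_1,\dots,p_4)=(3,3,2,2)$ has a regularization bias of order at least $\lambda^{1/36}$.
\end{example}

\section{Finite-sample consequences}
We now return to estimation from $N$ independent samples.

\begin{assumption}\label{A2}
The distributions $Q_1,\dots,Q_n$ are linearly independent.
\end{assumption}

Under this assumption, the vectors $(Q_1(A),\dots,Q_n(A))$ span $\R^n$ as $A$ ranges over the measurable sets. So there are bounded functions $\chi_j$ with $\mathbb E_{Q_l}\chi_j=\delta_{jl}$. The integrand
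\[
\varphi^i(x,\xi):=\varphi^i_n(x)+\sum_{j<n}\chi_j(\xi)\bigl(\varphi^i_j(x)-\varphi^i_n(x)\bigr)
\]
has the component means $\varphi^i_j$, and the operators are treated in the same way. The instances of Section 4 therefore exist for every such family of components.

Write $\Delta_N:=\|\hat\theta_N-\theta^c\|_\infty+|\hat r_N-r^c|$. The usual order is $\Delta_N=O_P(N^{-1/2})$; see \cite[Remark 6]{MCC}. Under Assumption \ref{A2} it is attained, uniformly in $\theta^c$, by projecting the sample mean of $(\chi_1,\dots,\chi_n)$ onto $\Theta$ and taking $\hat r_N=r^c$.

\begin{corollary}\label{rate}
Suppose that Assumption \ref{A1} holds and $\Delta_N=O_P(N^{-1/2})$. Then
\[
\mathbb D\bigl(\X^{\lambda_N}(\hat\theta_N,\hat r_N),\X(\theta^c,r^c)\bigr)=O_P\bigl(N^{-1/(2\kappa_{m-1})}+\lambda_N^{1/\kappa_m}\bigr),
\]
where $\kappa_1$ may be replaced by $d$ for affine models with $d\ge2$. If $\X(\theta^c,r^c)$ is a singleton, the same bound holds for data from $P_{\theta^N}$ and the target $\X(\theta^N,r^c)$, whenever $\theta^N=\theta^c+O(N^{-1/2})$ and $\Delta_N=O_P(N^{-1/2})$ under these laws.
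\end{corollary}
\textit{Proof}.
The first claim follows from Theorem \ref{upper}. For the second, apply that theorem to $(\theta^N,r^c)$ as well and use the triangle inequality.
\hfill$\blacksquare$

\medskip
The next bound applies to every estimator, including those that do not solve a DRVI.

\begin{theorem}[Local minimax lower bound]\label{minimax}
Suppose that Assumption \ref{A2} holds and $m\ge2$. Take an instance of type A with all $p_k=p\ge2$, put $a:=p^{m-1}$, and let $x^*(\theta)$ be its solution for $r^c=1/4$. For $N\ge6$, let $\theta^N:=\theta^\circ+(32(n-1)N)^{-1/2}(e_1-e_n)$. Then every estimator $\hat x$, possibly randomized, satisfies
\[
\max_{\theta\in\{\theta^\circ,\theta^N\}}P_\theta^{\otimes N}\Bigl\{\|\hat x-x^*(\theta)\|_\infty\ge10^{-5}\,n^{-2}N^{-1/(2a)}\Bigr\}\ge\frac14 .
\]
\end{theorem}
\textit{Proof}.
We use Le Cam's two-point method \cite[Chapter 2]{Tsy}. Since $N\ge6$, we have $(\theta^N,1/4)\in\mathcal U$. By data processing and the bound of relative entropy by the $\chi^2$ divergence,
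\[
\mathrm{KL}(P_{\theta^N}\|P_{\theta^\circ})\le\sum_j\frac{(\theta^N_j-\theta^\circ_j)^2}{\theta^\circ_j}\le\frac1{2N}.
\]
By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. Next, $(32(n-1))^{1/(2a)}\le(32m)^{2^{-m}}<3$. Lemmas \ref{realize} and \ref{solve} therefore give
\[
\|x^*(\theta^N)-x^*(\theta^\circ)\|_\infty\ge\frac1{16}\cdot\frac1{3(16n)^2}\cdot\frac{N^{-1/(2a)}}3>2\cdot10^{-5}n^{-2}N^{-1/(2a)} .
\]
The events on which $\hat x$ is closer than the stated threshold to $x^*(\theta^\circ)$ and to $x^*(\theta^N)$ are thus disjoint. Their probabilities under the respective laws sum to at most $3/2$, so one of them is at most $3/4$.
\hfill$\blacksquare$

\medskip
For $d\ge4m$, Corollary \ref{rate} and Theorem \ref{minimax} show that the worst local minimax rate at a unique solution is $N^{-1/\Theta(d/m)^{m-1}}$. For affine models with $n=3$ and $d\ge2$, it is exactly $N^{-1/(2d)}$. The unregularized problem attains these rates.

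Theorem \ref{minimax} also shows that an error below $\frac1210^{-5}n^{-2}$, with probability above $3/4$ for every $\theta$, requires $N\ge4^a$. Take $n=p=2$ and a game with $I\ge2$ players. Each player then has at most four variables, all coefficients are absolute constants, and the unknown is a single mixing probability. Constant accuracy nevertheless requires $2^{2^I}$ samples.

The same exponent limits posterior guarantees such as \cite[Corollary 1]{MCC}.

\begin{corollary}[Posterior lower bound]
In the setting of Theorem \ref{minimax}, let the data come from $P_{\theta^\circ}$, and let the prior have a continuous positive density near $\theta^\circ$. For each $\alpha\in(0,1)$ there is $c>0$ such that the following holds with probability at least $c$ for all large $N$: for every $x$, the posterior probability of $\{\theta\mid\mathbf d(x,\X(\theta,1/4))\le cN^{-1/(2a)}\}$ is less than $1-\alpha$.
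\end{corollary}
\textit{Proof}.
The densities $dP_\theta/dP_{\theta^\circ}$ are bounded and affine in $\theta$. Assumption \ref{A2} makes the Fisher information nonsingular, and the $\chi_j$ provide uniformly consistent tests. So the Bernstein--von Mises theorem \cite[Theorem 10.1]{vdV} applies. The posterior law of $T:=\sqrt N(\theta_1-\theta_1^\circ)$ is within $o_P(1)$, in total variation, of a normal law with mean $T_N$ and a fixed positive variance. The mean $T_N$ has a nondegenerate normal limit, and the posterior probability of $(\theta,1/4)\in\mathcal U$ tends to one.

Choose $H$ so large that, whenever $T_N\in[H,2H]$, this normal law has mass less than $(1-\alpha)/2$ outside $[0,3H]$. The event $T_N\in[H,2H]$ has a positive limiting probability. On $\mathcal U$, Lemma \ref{solve}(i) shows that the set in the statement confines $[T]_+^{1/a}$ to an interval of length $O(c)$. Within $[0,3H]$, it thus confines $T$ to an interval of length $O(c)$, uniformly in $x$. For small $c$, this interval has normal mass less than $(1-\alpha)/4$.
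\hfill$\blacksquare$

\medskip
The slow rate of type A occurs at centers on a hyperplane. The cost of regularization occurs on an open set of centers, even though estimation there is trivial.

\begin{corollary}[Cost of regularization]\label{tuning}
Let $d\ge4m$ and $p=\lfloor d/(2m)\rfloor$, and take an instance of type R with all $p_k=p$. Suppose that $(\theta^c,r^c)\in\mathcal U$, that $\Delta_N\to0$ in probability, and that $\lambda_N\to0$. Then, with probability tending to one,
\[
\X(\hat\theta_N,\hat r_N)=\X(\theta^c,r^c),\qquad
\mathbf d\bigl(x,\X(\theta^c,r^c)\bigr)\ge\frac{c_0}{16}\,\lambda_N^{1/p^m}\quad\text{for all }x\in\X^{\lambda_N}(\hat\theta_N,\hat r_N).
\]
\end{corollary}
\textit{Proof}.
With probability tending to one, $(\hat\theta_N,\hat r_N)\in\mathcal U$. Apply Lemmas \ref{realize} and \ref{solve}(ii).
\hfill$\blacksquare$

\begin{remark}
Fix $m\ge2$, let $d\ge4m$, and take $\lambda_N=N^{-\varsigma}$ with $\varsigma>0$ and $\Delta_N=O_P(N^{-1/2})$. By Corollary \ref{rate}, the error decays with exponent at least $\min\{1/(2\kappa_{m-1}),\varsigma/\kappa_m\}$ on every instance. By Corollary \ref{tuning}, the exponent is at most $\varsigma(3m/d)^m$ on some instance. Hence the optimal order $d^{1-m}$ is attained on all instances if and only if $\varsigma$ is at least of order $d$. The choice $\varsigma=1/2$ gives only the order $d^{-m}$.
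\end{remark}

\section{Concluding remarks}
For Bayesian DRVIs satisfying Assumption \ref{A1}, the growth functions in the stability theory of \cite{MCC} can be replaced by explicit powers. For $d\ge4m$, the exponents cannot be improved beyond the constant in the base. In particular, strong monotonicity of the components and a fixed number of mixture weights do not give a dimension-free rate, even for quadratic games. Sampling error and regularization bias have different worst-case exponents, so giving $\Delta_N$ and $\lambda_N$ the same order does not balance their effects.

Two questions remain open. We have not determined the exact exponents outside the cases of Theorem \ref{sharp}(ii). Also, the constant in Theorem \ref{upper} depends on $(\theta^c,r^c)$, and we do not know the best exponent that holds uniformly over the true center for uniquely solvable instances.

\begin{thebibliography}{99}
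\bibitem{BM} S. Basu and A. Mohammad-Nezhad, \emph{Improved effective \L ojasiewicz inequality and applications}, arXiv:2211.10034.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{DK} D. D'Acunto and K. Kurdyka, \emph{Explicit bounds for the \L ojasiewicz exponent in the gradient inequality for polynomials}, Ann. Polon. Math., 87 (2005), pp.~51--61.
\bibitem{DN} J. Duchi and H. Namkoong, \emph{Learning models with uniform performance via distributionally robust optimization}, Ann. Statist., 49 (2021), pp.~1378--1406.
\bibitem{EY} K. Etessami and M. Yannakakis, \emph{On the complexity of Nash equilibria and other fixed points}, SIAM J. Comput., 39 (2010), pp.~2531--2597.
\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.
\bibitem{Kol} J. Koll\'ar, \emph{An effective \L ojasiewicz inequality for real polynomials}, Period. Math. Hungar., 38 (1999), pp.~213--221.
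\bibitem{LMP} G. Li, B. S. Mordukhovich, and T. S. Pham, \emph{New fractional error bounds for polynomial systems with applications to H\"olderian stability in optimization and spectral theory of tensors}, Math. Program., 153 (2015), pp.~333--362.
\bibitem{MCC} W. Ma, Z. Chen, and X. Chen, \emph{Bayesian distributionally robust variational inequalities: regularization and quantification}, arXiv:2509.16537.
\bibitem{PFG} G. Pantazis, B. Franci, and S. Grammatico, \emph{Data-driven Wasserstein distributionally robust generalized Nash equilibrium problems with heterogeneous uncertainty}, arXiv:2312.03573.
\bibitem{Rob} S. M. Robinson, \emph{Some continuity properties of polyhedral multifunctions}, Math. Programming Stud., 14 (1981), pp.~206--214.
\bibitem{SSC} H. Sun, A. Shapiro, and X. Chen, \emph{Distributionally robust stochastic variational inequalities}, Math. Program., 200 (2023), pp.~279--317.
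\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\end{thebibliography}
\end{document}
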